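# A Direct Proof of the Hardness of Cyclic Pattern Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cyclic pattern kernel compares labeled graphs by counting the cycle and tree patterns they share. Horváth, Gärtner, and Wrobel showed that computing it is NP-hard, by an argument that leaves the combinatorial work to the NP-completeness of the Hamiltonian cycle problem. We give a short proof directly from satisfiability. Truth assignments become cycles in a necklace of triangles, each clause deletes a few edges, and the kernel counts the falsifying assignments. The same argument gives #P-hardness for outerplanar graphs with two labels. A second direct construction covers graphs with a single label and the hardness of enumerating cyclic patterns. The NP-hardness proofs assume only the NP-completeness of satisfiability.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; I.2.6 [Artificial Intelligence]: Learning

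**General Terms:** Algorithms, Theory

**Keywords:** graph kernels, cyclic patterns, computational complexity

## 1. INTRODUCTION

Learning from molecules and other graph-structured data calls for a measure of similarity between graphs. The *cyclic pattern kernel* of Horváth, Gärtner, and Wrobel [8] is one such measure. It represents a graph by the label patterns of its simple cycles and of the trees formed by its bridges, and counts the patterns common to two graphs.

The main theoretical result of [8], Proposition 1 there, is that computing this kernel is NP-hard. A companion result, Proposition 3 there, is that listing a prescribed number of cyclic patterns is also NP-hard. Both proofs are brief translations of the undirected Hamiltonian cycle problem. To see why the results hold, a reader must therefore work through the hardness of that problem, which is usually established by a chain of gadget reductions.

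In this paper, we show that the hardness of the kernel needs none of this. The pattern set of a disjoint union of graphs is the union of their pattern sets. Likewise, the set of assignments falsifying a formula is the union of the sets falsifying its clauses. Matching these two unions gives a single identity, from which the theorem follows. We also give a direct construction for the companion result, and for the additional fact, implicit in [8], that one label suffices.

Section 2 fixes notation, and Section 3 reviews the earlier proofs and the ideas we borrow. Section 4 contains the proofs, with the main one in Section 4.2. Section 5 compares them with the known arguments, and Section 6 concludes.

## 2. PRELIMINARIES

This section collects what we need about graphs and Boolean formulas.

### 2.1 Graphs

Graphs are finite, simple, and undirected, and need not be connected. In a *labeled* graph, each vertex and each edge carries a label from a finite linearly ordered alphabet.

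**Cycles** All cycles are simple, and we regard them as subgraphs. A cycle is *Hamiltonian* if it contains every vertex, and a graph is Hamiltonian if it has such a cycle.

**Bridges** A *bridge* is an edge lying on no cycle. The bridges of $G$, together with their endpoints, form a forest $\mathcal B(G)$.

### 2.2 Formulas

A *formula* $F$ over the variables $x_1,\dots,x_n$ is a conjunction of clauses $K_1,\dots,K_m$, where $n,m\ge1$. A clause is a nonempty set of literals. An assignment *falsifies* a clause if it makes all its literals false, and *satisfies* $F$ if it falsifies no clause. We write $\#F$ for the number of satisfying assignments.

Deciding whether $\#F>0$ (SAT) is NP-complete [3]. Computing $\#F$ is #P-complete [15], a fact we use only for the #P-hardness claims. As usual, a function or search problem is called NP-hard if SAT can be decided in polynomial time with a subroutine for it.

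## 3. RELATED HARDNESS PROOFS

The proof in [8] follows an argument of Gärtner, Flach, and Wrobel [6] for subgraph kernels. It uses a single label and compares a graph on $\nu$ vertices with a cycle of length $\nu$, so that the kernel detects Hamiltonicity. The survey [2] cites [8] for the theorem, and we know of no other proof of it.

Karp [9] reaches the undirected Hamiltonian cycle problem from SAT through clique, vertex cover, and directed Hamiltonian cycle. The shorter textbook route goes from 3-SAT to the directed problem [10], and then removes the directions with Karp's vertex gadget.

The idea behind our main proof comes from automata theory. Describing the falsifying assignments clause by clause is the classical way to prove that inequivalence of regular expressions without stars is NP-hard (see Stockmeyer and Meyer [14]). The closest construction we know is that of Alanko and Pérez-López [1, Theorem 3]. They use one directed chain for each term of a DNF formula to show that counting the distinct strings of a given length on the walks of a graph is #P-hard. Section 4.2 adapts this device to undirected simple cycles and to the kernel.

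The ingredients of Section 4.3 also have precedents. Forced edges and gadgets with two states are standard in Hamiltonicity reductions [5, 12]. Demaine and Rudoy [4] express constraints through cycles that must be broken. Liu et al. [11] give a reduction for arc decompositions in which only clause cycles can survive. Finally, the variable-by-variable selection in Proposition 5 is Selman's argument that SAT is not P-selective unless P = NP [13].

## 4. HARDNESS OF CYCLIC PATTERN KERNELS

We recall the kernel, prove the main theorem, and then turn to graphs with a single label and to enumeration.

### 4.1 Kernel Definition

Go once around a cycle $C$, starting at a vertex and recording the vertex and edge labels alternately. The *pattern* $\pi(C)$ is the lexicographically least string obtained over all starting vertices and both directions. Let $\mathcal C(G)$ be the set of patterns of the cycles of $G$. Let $\mathcal T(G)$ be the set of components of $\mathcal B(G)$, taken up to label-preserving isomorphism. The kernel of [8] is

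$$k_{\mathrm{CP}}(G,G')=|\mathcal C(G)\cap\mathcal C(G')|+|\mathcal T(G)\cap\mathcal T(G')| .$$

The second term is zero whenever $G'$ has no bridge.

### 4.2 Computing the Kernel: General Case

**PROPOSITION 1.** *Computing $k_{\mathrm{CP}}$ is NP-hard, and indeed #P-hard.*

PROOF. Let $F$ be a formula over $x_1,\dots,x_n$. The *necklace* $R$ consists of a cycle $z,v_0,v_1,\dots,v_n,z$ and, for $i=1,\dots,n$, a vertex $u_i$ adjacent to $v_{i-1}$ and $v_i$ (Figure 1). Label each vertex by itself and each edge by $0$, so that distinct cycles of $R$ have distinct patterns. We refer to the edge $\{v_{i-1},v_i\}$ by the *name* $x_i$, and to $\{v_{i-1},u_i\}$ by the name $\neg x_i$.

The graph $R-z$ is a chain of $n$ triangles joined at cut vertices. A cycle avoiding $z$ is therefore one of these triangles, while a cycle through $z$ passes from each $v_{i-1}$ to $v_i$ either directly or via $u_i$. Thus there is exactly one cycle $C_a$ through $z$ for each assignment $a$, namely the one whose named edges are the literals false under $a$.

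For a clause $K$, let $R_K$ be $R$ without the edges named by the literals of $K$. Then $C_a$ survives in $R_K$ if and only if $a$ falsifies $K$. Let $G$ be the disjoint union of copies of $R_{K_1},\dots,R_{K_m}$ and of the $n$ triangles, all keeping their labels. The cyclic patterns shared by $G$ and $R$ are exactly those of the triangles and of the cycles $C_a$ for which $a$ falsifies some clause. Since $R$ has no bridge,

$$k_{\mathrm{CP}}(G,R)=n+2^n-\#F. \tag{1}$$

Both graphs can be built in polynomial time, so one kernel evaluation gives $\#F$ and decides whether $F$ is satisfiable. □

```
      u1      u2      u3
     /  \    /  \    /  \
    /    \  /    \  /    \
  v0------v1------v2------v3
   \                      /
    +--------- z --------+
```

**Figure 1: The necklace for three variables**

**EXAMPLE 2.** Let $F=(x_1\vee x_2)\wedge(x_1\vee x_3)$. The first clause keeps the cycles $C_{000}$ and $C_{001}$, and the second keeps $C_{000}$ and $C_{010}$. These give three distinct patterns, and the triangles give three more. The kernel value is $6$, and (1) yields $\#F=3+8-6=5$.

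**Two Labels** The same graphs work over the alphabet $\{0,1\}$. Give label $1$ to $z$, to every $u_i$, and to the edge $\{z,v_0\}$, and give label $0$ to everything else.

In $C_a$, the unique edge labeled $1$ has differently labeled ends, so the pattern identifies $z$ and $v_0$. Going from $v_0$ to $z$ the long way round, the labels of the intermediate vertices form $n$ blocks: $0$ for a direct step and $10$ for a step via $u_i$. Such a string splits into blocks in only one way, so the $2^n$ patterns $\pi(C_a)$ remain distinct. The triangles now share one further pattern, which has no edge labeled $1$. Hence $k_{\mathrm{CP}}(G,R)=1+2^n-\#F$.

The necklace is the cycle $z,v_0,u_1,v_1,\dots,u_n,v_n,z$ with noncrossing chords, and each component of $G$ is a copy of a subgraph of it. Proposition 1 therefore holds for *outerplanar graphs of maximum degree at most four with two labels*.

### 4.3 Graphs with a Single Label

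The proof of the main theorem is complete. The rest of Section 4 is independent of it and recovers the other hardness information in [8]. With one label, a cyclic pattern records only a length, so we need a graph in which the presence of one cycle length expresses satisfiability. As before, an assignment will select the edges named by its false literals.

**PROPOSITION 3.** *From a formula $F$ one can construct in polynomial time a graph $H_F$ that is Hamiltonian if and only if $F$ is satisfiable.*

PROOF. For each variable $x$, take a separate cycle with consecutive edges $e_1,\dots,e_{6m}$, called its *ring*. Name the odd edges $x$ and the even edges $\neg x$. *Reserve* $e_{6j-3}$ for the clause $K_j$ if $x\in K_j$, and reserve $e_{6j}$ for it if $\neg x\in K_j$. Call a ring vertex *free* if it lies on no reserved edge. Only every third edge can be reserved, so the reserved edges are pairwise disjoint and every unreserved ring edge has a free endpoint.

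To *link* two vertices means to join them by a path of length two with a new middle vertex. We complete $H_F$ in two steps.

1. For each clause, with reserved edges $\{p_1,q_1\},\dots,\{p_r,q_r\}$, link $q_i$ to $p_{i+1}$ for all $i$, where $p_{r+1}=p_1$. These edges and links form its *clause cycle*.
2. Link each free vertex to a new vertex of its own, called a *port*, and make all ports pairwise adjacent.

Every ring vertex is now an end of exactly one link, the clause cycles are vertex-disjoint, and $H_F$ has at most $18mn$ vertices.

Suppose that $Z$ is a Hamiltonian cycle. It contains every link, because middle vertices have degree two. It therefore contains exactly one ring edge at each ring vertex, so from each ring it takes precisely the odd edges or precisely the even edges. Declare the literals naming these edges false. If this assignment falsified a clause, $Z$ would contain its clause cycle and hence equal it. This is impossible, since a clause cycle misses the ports.

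Conversely, given a satisfying assignment, take all links and all ring edges named by false literals. In this spanning subgraph, ports have degree one and all other vertices have degree two. Suppose that some component is a cycle. It contains no free vertex, since such a vertex is linked to a port. So it uses only reserved edges and links from step 1, and is a clause cycle. All literals of that clause are then false, a contradiction. Thus every component is a path between two ports. Joining these paths cyclically by edges between ports gives a Hamiltonian cycle. □

The passage from this graph to the kernel is the observation made in [8].

**PROPOSITION 4.** *Computing $k_{\mathrm{CP}}$ is NP-hard for graphs with a single label.*

PROOF. Let $C$ be a cycle with as many vertices as $H_F$, and use one label throughout. The graph $C$ has no bridge and just one cyclic pattern, which occurs in $H_F$ exactly when $H_F$ is Hamiltonian. By Proposition 3, $k_{\mathrm{CP}}(H_F,C)$ is $1$ if $F$ is satisfiable and $0$ otherwise. □

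### 4.4 Enumerating the Pattern Set

The enumeration problem of [8] takes a graph $G$ on $\nu$ vertices and an integer $0\le N\le|\mathcal C(G)|$, and asks for $N$ distinct elements of $\mathcal C(G)$. Running time is measured in terms of $\nu$ and $N$.

The proof in [8] requests $\nu-1$ patterns from a graph with one label, which has at most $\nu-2$. It thus assumes that the algorithm lists all patterns when $N$ is too large. Under that convention, hardness follows at once from Proposition 3 by listing the cycle lengths of $H_F$. The following proof makes no assumption about such requests.

**PROPOSITION 5.** *The enumeration problem is NP-hard, even with a single label. In particular, it cannot be solved in time polynomial in $\nu$ and $N$ unless P = NP.*

PROOF. We identify patterns with cycle lengths. For a formula $F$ and a variable $x$, put $F_0=F\wedge\neg x$ and $F_1=F\wedge x$. Lengthening a link does not affect Hamiltonicity, so we may assume that $H_{F_0}$ and $H_{F_1}$ have the same odd number $s$ of vertices. Let $G$ be the disjoint union of

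- the graph $H_{F_0}$,
- the graph $H_{F_1}$ with every edge subdivided once, and
- one cycle of each of the $2s-4$ lengths in $\{3,\dots,2s\}\setminus\{s,2s\}$.

Cycles in the first part have length at most $s$, and cycles in the second have even length at most $2s$. By Proposition 3, length $s$ occurs in $G$ if and only if $F_0$ is satisfiable, and length $2s$ occurs if and only if $F_1$ is.

Request $N=2s-3$ patterns of $G$, stopping the algorithm if it exceeds its time bound. If the output contains $s$, set $x$ to false and replace $F$ by $F_0$. Otherwise set $x$ to true and replace $F$ by $F_1$. If $F$ was satisfiable, then $N\le|\mathcal C(G)|$, so the output is correct and must contain $s$ or $2s$. The new formula is then satisfiable too.

Do this for $x_1,\dots,x_n$ in turn, and accept if the resulting assignment satisfies the original formula. A satisfiable formula is accepted, because each step preserves satisfiability. An unsatisfiable one is rejected whatever the outputs were. There are $n$ requests, and in each of them $N$ and the size of $G$ are polynomially bounded. □

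## 5. COMPARISON OF THE PROOFS

If the hardness of undirected Hamiltonicity is taken for granted, the argument of [8] takes three sentences, and we do not shorten those. The simplification concerns the complete proof, including the work that this citation contains. Table 1 therefore starts every route at satisfiability.

**Table 1: Routes from satisfiability to the hardness of the kernel**

| route | intermediate problems | reductions | conclusion |
|---|---|---|---|
| [8] via Karp [9] | clique, vertex cover, directed and undirected Hamiltonicity | 5 | NP-hard with one label |
| [8] via the textbook proof [10] | directed and undirected Hamiltonicity | 3 | NP-hard with one label |
| Section 4.3 | undirected Hamiltonicity | 2 | NP-hard with one label |
| **Section 4.2** | **none** | **1** | **NP-hard and #P-hard on outerplanar graphs with two labels** |

The textbook route must show that a tour cannot use a clause vertex to jump between variable gadgets. It must then show that an undirected tour respects the simulated edge directions. Proposition 1 needs neither argument: different clauses occupy different components, and the only structural fact used is the list of cycles of a necklace. Proposition 3 also avoids both arguments, since a degree count determines how a tour meets each ring.

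## 6. CONCLUSION AND FUTURE WORK

We have derived the hardness of the cyclic pattern kernel from the single identity (1). The proof shows that counting distinct patterns is hard even when all cycles of the input have an explicit description. A separate direct construction gives the results for one label and for enumeration.

Horváth [7] showed that, on graphs of bounded treewidth, the kernel can be computed in time polynomial in the size of the graphs and their number of cyclic patterns. Outerplanar graphs have treewidth at most two, so Section 4.2 shows that the dependence on the number of patterns cannot be dropped unless P = NP. His result in turn makes outerplanar graphs with one label tractable, so two labels is the exact threshold for this class. A natural next question is how well the kernel can be approximated on graphs of small treewidth with many patterns.
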